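# A Sharp Logarithmic Law for STDP Memory Planes of Correlated Memories in a Fixed Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing-rate model of Yoon and Kim, spike-timing-dependent plasticity (STDP) stores $n$ memories in a two-dimensional memory plane. The memories are presented in a given order, with equal amplitudes, at sampling times within half a cycle. For orthonormal memories, the best sampling times give mean cosine similarity $\sqrt{2/n}$ between the memories and the plane. We determine what remains of this result without orthogonality. Over all sequences of $n$ unit memories, the worst-case value of the same optimization problem is
$$\Big(\frac{2\sqrt2}{\pi}+o(1)\Big)\frac{\ln n}{n}.$$
We prove this by a lower bound for every sequence and an explicit matching example. We also find the sharp constant when all pairwise correlations are at most $\varepsilon$ in absolute value and $\varepsilon n\to\infty$. In particular, the order $1/\sqrt n$ can be guaranteed exactly when $\varepsilon=O(1/n)$.

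## Introduction

STDP turns the temporal order of neural activity into directed connections, which makes it a natural mechanism for storing sequences. It can imprint phase-coded patterns in a recurrent network [1], and it can store a plane of activity in the anti-symmetric part of the connectivity [2].

Yoon and Kim [3] analyzed a model in which an oscillating input presents a sequence of memories and STDP forms a *memory plane*. They measured the quality of the plane by its mean cosine similarity with the memories. For $n$ orthogonal memories of equal length, they showed that the optimum is $\sqrt{2/n}$ and that equally spaced sampling times attain it. Neural representations are seldom exactly orthogonal, and one may hope that suitably adapted sampling times give a comparable value in general.

We show that this is false, and we find the correct value asymptotically. Adapted sampling times always achieve about $0.9\,(\ln n)/n$. On the other hand, there are linearly independent memories for which no sampling times do asymptotically better. For comparison, a plane through a single memory already achieves $1/n$. The order $(\ln n)/n$ persists under any fixed positive bound on the correlations, however small.

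The closest earlier result is [3, Theorem 3], and we know of no previous solution of its optimization problem for general memories. Ball's complex plank theorem [4] and results on large signed sums [5, 6] also produce directions correlated with a family of unit vectors, but they impose no order on the coefficients. The logarithm here comes from the Hilbert kernel, as it does in classical examples for the Menshov–Rademacher theorem [7, 8] and the main triangle projection [9]. Our lower bound combines this kernel with Maurey's random sampling method [10]. Our example consists of the increments of a discrete screw line in the sense of von Neumann and Schoenberg [11]. The proofs are self-contained.

## Model Setups

### The Network and Its Memory Plane

The model of [3] for the neural state $\mathbf x\in\mathbb R^N$ and the connectivity $\mathbf W$ is
$$\dot{\mathbf x}=-\mathbf x+\mathbf W\mathbf x+\mathbf b(t),\qquad \dot{\mathbf W}=-\gamma\mathbf W+\rho(\mathbf x\mathbf x_\tau^\top-\mathbf x_\tau\mathbf x^\top),$$
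where $\mathbf x_\tau=\mathbf x(t-\tau)$. Unit vectors $\mathbf m_1,\dots,\mathbf m_n$, with $2\le n\le N$, are presented through
$$\mathbf b(t)=\sum_{i=1}^n\sin(\omega t-\xi_i)\,\mathbf m_i,\qquad 0\le\xi_1<\dots<\xi_n<\pi,\tag{1}$$
where $\omega>0$. We call such sampling times $\boldsymbol\xi$ *admissible*. With $\boldsymbol\Psi=[\mathbf m_1|\cdots|\mathbf m_n]$, the memory plane is
$$S=\operatorname{Span}\{\boldsymbol\Psi\sin\boldsymbol\xi,\ \boldsymbol\Psi\cos\boldsymbol\xi\}.$$
By [3, Theorem 1], the network has a periodic solution whose connectivity $\mathbf W^*$ is constant, anti-symmetric, and zero on $S^\perp$.

### Alignment and Coherence

Let $\cos\theta_i=\|\operatorname{Proj}_S\mathbf m_i\|$. We call the mean cosine similarity $\langle\cos\theta_i\rangle_i=\frac1n\sum_i\cos\theta_i$ the *alignment*.

The alignment measures the strength of recall. Freeze the connectivity at $\mathbf W^*\ne\mathbf 0$ and apply the cue $\sin(\omega t)\mathbf m_i$. At the retrieval time $t^\dagger=\omega^{-1}\tan^{-1}\omega$ of [3], the periodic response satisfies
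$$\|\mathbf x_r^*(t^\dagger)\|=\chi\cos\theta_i,\tag{2}$$
where $\chi\in(0,1]$ does not depend on $i$ (Appendix A).

The *coherence* of the memories is $\max_{i\ne j}|\mathbf m_i^\top\mathbf m_j|$. For $0<\varepsilon\le1$, the best alignment that can be guaranteed is
$$\boxed{\;Q(n,\varepsilon)=\inf_{\boldsymbol\Psi}\ \sup_{\boldsymbol\xi\ \text{admissible}}\ \langle\cos\theta_i\rangle_i,\;}$$
where the infimum runs over linearly independent unit memories of coherence at most $\varepsilon$. The sampling times may depend on the memories in any way.

Throughout, we write
$$\kappa=\frac{2\sqrt2}{\pi},\qquad \ell=\Big\lceil\frac1{2\varepsilon}\Big\rceil,\qquad d=\ell-\varepsilon\ell(\ell-1),\qquad \Lambda=\ln\frac n\ell .$$
Then $\ell/2<d\le(\ell+1)/2$, and $\ell=d=1$ when $\varepsilon\ge1/2$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

## Guaranteed Alignment by Adapted Sampling

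We begin with an elementary observation on the equally spaced times that are optimal for orthogonal memories.

> **Lemma A.** Let $\xi_i=(i-1)\pi/n+\alpha$ with $0\le\alpha<\pi/n$, and let $0<\lambda\le1$.
>
> **1.** If $\boldsymbol\Psi^\top\boldsymbol\Psi\succeq\lambda\mathbf I$, then $\langle\cos\theta_i\rangle_i\ge\sqrt{2\lambda/n}$.
>
> **2.** For $n\ge3$, there are linearly independent unit memories of coherence at most $2/(n-2)$ with $\cos\theta_i=\sqrt{2\lambda/n}$ for every $i$.

Since $\lambda$ can be arbitrarily small, equal spacing gives no positive guarantee even at coherence $2/(n-2)$. Adapted sampling times do give one.

> **Theorem 1 (Guarantee for Every Sequence).** Let $0<\varepsilon\le1$ and $n\ge3\ell$. Suppose that the unit memories satisfy $\mathbf m_i^\top\mathbf m_j\ge-\varepsilon$ whenever $0<|i-j|<\ell$. Then some admissible sampling times give
> $$\langle\cos\theta_i\rangle_i\ \ge\ \frac{\sqrt d}{n}\Big(\kappa\Lambda-C\ln^2(2+\Lambda)\Big).$$

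For $\varepsilon\ge1/2$ the hypothesis on the correlations is empty, so the theorem covers every sequence of unit vectors.

The proof, in Appendix B2, takes the profile $\sin\xi_i$ to be a random staircase that rises and then falls. The distances of its steps from the summit are spread over logarithmically many scales, with weights determined by the power spectrum of the partial sums of the memories.

## A Sequence That Attains the Bound

The next theorem shows that the leading term in Theorem 1 cannot be increased, for any coherence level.

> **Theorem 2 (Matching Example).** Let $0<\varepsilon\le1$ and $n\ge3\ell$. There are linearly independent unit memories in $\mathbb R^n$, with $-\varepsilon\le\mathbf m_i^\top\mathbf m_j\le0$ for $i\ne j$, such that all admissible sampling times give
> $$\langle\cos\theta_i\rangle_i\ \le\ \frac{\sqrt d}{n}\Big(\kappa\Lambda+C\sqrt\Lambda\Big).$$

The Gram matrix is given explicitly in Appendix B3. Its entries depend only on $|i-j|$, and they combine a short-range part with a weak long-range tail. By Eq. (2), the same bound holds for the mean recall amplitude at $t^\dagger$, whatever the parameters $\omega,\tau,\gamma,\rho$.

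Together, the two theorems determine the worst case.

> **Theorem 3 (Sharp Logarithmic Law).** Uniformly for $0<\varepsilon\le1$ and $n\ge3\ell$,
> $$Q(n,\varepsilon)=\Big(\frac{2\sqrt2}{\pi}+O(\Lambda^{-1/2})\Big)\frac{\sqrt d\,\Lambda}{n}.\tag{3}$$
> For all $n\ge2$ and $0<\varepsilon\le1$, the value $Q(n,\varepsilon)$ is within absolute constant factors of
> $$\frac1{\sqrt n}\cdot\frac{\ln(2+\varepsilon n)}{\sqrt{1+\varepsilon n}}.\tag{4}$$

As $n\to\infty$, Lemma A and Theorem 3 give the following cases, among others.

(i) Case $\varepsilon n\to0$ (negligible correlations): $\;Q\sim\sqrt{2/n}$.

(ii) Case $\varepsilon\to0$ and $\varepsilon n\to\infty$ (weak correlations): $\;Q\sim\sqrt{\dfrac2n}\cdot\dfrac{\ln(\varepsilon n)}{\pi\sqrt{\varepsilon n}}$.

(iii) Case $\varepsilon\ge1/2$ (including unrestricted correlations): $\;Q\sim\dfrac{2\sqrt2}{\pi}\cdot\dfrac{\ln n}{n}$.

## Discussion

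The orthogonality assumption in [3, Theorem 3] can be relaxed to coherence $O(1/n)$ at the cost of a constant factor, and no further.

The loss is not caused by the low dimension of the plane. For any unit memories, averaging over signs gives a vector $\mathbf x=\sum_i\pm\mathbf m_i$ with $\|\mathbf x\|\ge\sqrt n$, and the line through $\mathbf x$ already has alignment at least $1/\sqrt n$. The obstacle is the sequential input (1), whose coefficient profiles can turn around only once.

Negative correlations are essential to the example. If all correlations are nonnegative, Eq. (5) below, applied to $\sum_i\mathbf m_i$, shows that the supremum of the alignment is at least $1/\sqrt n$. The tensor encoding of [12] also avoids the obstruction when every item has its own orthonormal tag, because the encoded memories are then orthogonal. Our results quantify what can be lost without such preprocessing.

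These are worst-case statements for a fixed order, equal amplitudes and sampling within half a cycle. They do not address the stability of the learned connectivity. We have not determined the second-order term in Eq. (3), or the exact constant when $\varepsilon n$ tends to a finite positive limit.

## Appendix A: Derivation of the Recall Amplitude

The periodic solution of $\dot{\mathbf x}=-\mathbf x+\mathbf W^*\mathbf x+\sin(\omega t)\mathbf m_i$ is
$$\mathbf x_r^*(t)=\operatorname{Im}\big[e^{\mathrm i\omega t}(\zeta\mathbf I-\mathbf W^*)^{-1}\big]\mathbf m_i,\qquad \zeta=1+\mathrm i\omega .$$
At $t^\dagger$ we have $e^{\mathrm i\omega t}=\zeta/|\zeta|$, so this real operator vanishes on $S^\perp$.

On $S$, write $\mathbf W^*=\beta\mathbf J$, where $\mathbf J$ is a quarter turn and $\beta\ne0$. The inverse is $(\zeta\mathbf I+\beta\mathbf J)/(\zeta^2+\beta^2)$. The operator is therefore a real combination of $\mathbf I$ and $\mathbf J$, that is, $\chi$ times a rotation. Its $\mathbf I$-coefficient is nonzero because $\zeta^2$ is not real, so $\chi>0$. Finally, $\mathbf W^*$ is normal with imaginary spectrum, so the inverse has norm at most $1$ and $\chi\le1$. ∎

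## Appendix B: Proofs of the Theoretical Results

Auxiliary notation is local to each subsection. In B2 and B3, the variables $t$ and $z$ are logarithms of length scales.

### B1: Proof of Lemma A

Let $\mathbf B$ be the $n\times2$ matrix with rows $(\cos\xi_i,\sin\xi_i)$. Equal spacing gives $\mathbf B^\top\mathbf B=\frac n2\mathbf I$.

For statement 1, take the polar decomposition $\boldsymbol\Psi\mathbf B=\mathbf U\mathbf R$. The columns of $\mathbf U$ are an orthonormal basis of $S$, and $\mathbf R^2\succeq\frac{\lambda n}2\mathbf I$. Since the rows of $\mathbf B$ are unit vectors,
$$\sum_i\|\mathbf U^\top\mathbf m_i\|\ge\operatorname{tr}(\mathbf U^\top\boldsymbol\Psi\mathbf B)=\operatorname{tr}\mathbf R\ge\sqrt{2\lambda n}.$$

For statement 2, consider the orthogonal projection $\mathbf P=\frac2n\mathbf B\mathbf B^\top$, and set
$$\mathbf G=\lambda\mathbf P+\frac{n-2\lambda}{n-2}(\mathbf I-\mathbf P),\qquad \boldsymbol\Psi=\mathbf G^{1/2}.$$
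The matrix $\mathbf G$ is positive definite with unit diagonal. Its other entries have absolute value at most $2(1-\lambda)/(n-2)$. The plane $S$ is the range of $\mathbf P$, so $\cos^2\theta_i=\lambda P_{ii}=2\lambda/n$. ∎

### B2: Proof of Theorem 1

Call $\mathbf c\in\mathbb R^n$ *unimodal* if $0\le c_1\le\dots\le c_j\ge\dots\ge c_n\ge0$ for some $j$. Put $K(\boldsymbol\Psi)=\sup_{\boldsymbol\xi}\sum_i\cos\theta_i$. We claim that
$$\sum_i|\mathbf m_i^\top\mathbf x|\le K(\boldsymbol\Psi)\|\mathbf x\|\quad\text{whenever }\mathbf x=\boldsymbol\Psi\mathbf c\text{ with }\mathbf c\text{ unimodal}.\tag{5}$$
By continuity and scaling, we may assume that all the inequalities defining unimodality are strict and that $c_j=1$. Choose $\xi_i=\arcsin c_i$ for $i\le j$, and $\xi_i=\pi-\arcsin c_i$ for $i>j$. These times are admissible and $\mathbf x\in S$. Hence $|\mathbf m_i^\top\mathbf x|\le\|\mathbf x\|\cos\theta_i$, which proves Eq. (5).

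The main step is the following inequality.

> **Lemma B.** Let $\mathbf y_1,\dots,\mathbf y_n$ be Euclidean vectors of norm at least $1$. Suppose that $\sum_i|\mathbf y_i^\top\mathbf x|\le K\|\mathbf x\|$ for every $\mathbf x=\sum_ic_i\mathbf y_i$ with $\mathbf c$ unimodal. Then
> $$K\ge\kappa\ln n-C\ln^2(2+\ln n).$$

*Proof.* Write $L=\ln n$. We may assume that $n$ is large and, since $\kappa<1$, that $K\le L$.

**Step 1: The spectrum of the partial sums.** Let $\mathbf s_0=\mathbf 0$ and $\mathbf s_j=\mathbf y_1+\dots+\mathbf y_j$. For $i<j$, the vector $\mathbf x=\mathbf s_j-\mathbf s_i$ has unimodal coefficients, so
$$\|\mathbf x\|^2=\sum_{i<k\le j}\mathbf y_k^\top\mathbf x\le K\|\mathbf x\|.$$
Thus all partial sums, and all their differences, have norm at most $L$.

Define $\mathbf s(a)=\mathbf s_{\lfloor a\rfloor}$ on $[0,n)$ and extend it with period $n$. Let $\widehat{\mathbf s}_k$ be its Fourier coefficients. For $k\ge1$, put $\sigma_k=2\|\widehat{\mathbf s}_k\|^2$ and $z_k=\ln(n/(2\pi k))$. If $a$ is uniform on $[0,n)$, Parseval's identity gives $\sum_k\sigma_k\le L^2$ and
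$$D(r):=\mathbb E\|\mathbf s(a+r)-\mathbf s(a)\|^2=2\sum_k\sigma_k\big(1-\cos(re^{-z_k})\big).$$
Also $D(1)\ge1-1/n$. For an exponential random variable $X$ of mean $1$, we will use
$$2\,\mathbb E\sin(Xe^{u})=\operatorname{sech}u,\qquad 2\,\mathbb E\big(1-\cos(Xe^u)\big)=1+\tanh u.\tag{6}$$

Set $h=22\ln L$, $M=\lceil L^6\rceil$ and $J=[3h,L-h]$. Define
$$F(t)=1+2\sum_{2h<z_k\le t}\sigma_k,\qquad \mu(t)=\frac{\mathbf 1_J(t)}{F(t+h)},\qquad w=\int\mu(t)\,dt .$$
The function $F$ is nondecreasing, $1\le F\le1+2L^2$, and $0<w\le L$.

**Step 2: A random vector of bounded mean norm.** Choose independently:

- a point $a$ uniform on $[0,n)$;
- scales $t_1,\dots,t_{2M}$ with density $\mu/w$;
- exponential variables $X_1,\dots,X_{2M},Y$ of mean $1$.

Let $\eta_j=1$ for $j\le M$ and $\eta_j=-1$ for $j>M$. Put
$$p_j=a+\eta_jX_je^{t_j},\qquad \mathbf x=\frac wM\sum_{j=1}^{2M}\eta_j\,\mathbf s(p_j).$$
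Pairing the terms shows that $\|\mathbf x\|\le L^2$. Given $a$, the terms are independent, so
$$\mathbb E\|\mathbf x-\mathbb E[\mathbf x\mid a]\|^2\le 2L^4/M\le2/L^2.$$
By Parseval's identity and Eq. (6),
$$\mathbb E\|\mathbb E[\mathbf x\mid a]\|^2=\sum_k\sigma_kH(z_k)^2,\qquad H(z)=\int\mu(t)\operatorname{sech}(t-z)\,dt .$$

Recall that $\int_{\mathbb R}\operatorname{sech}=\pi$ and $\int_h^\infty\operatorname{sech}\le2e^{-h}$. If $z\le2h$, then $H(z)\le2e^{-h}$. If $z>2h$, then $H(z)\le\pi/F(z)+2e^{-h}$, because $\mu(t)\le1/F(z)$ for $t\ge z-h$. Moreover, $F$ jumps by $2\sigma_k$ at each $z_k>2h$, so
$$\sum_{z_k>2h}\frac{\sigma_k}{F(z_k)^2}\le\frac12\sum_{z_k>2h}\Big(\frac1{F(z_k-)}-\frac1{F(z_k)}\Big)\le\frac12 .$$
Minkowski's inequality now gives
$$\mathbb E\|\mathbf x\|\le\frac\pi{\sqrt2}+O(1/L).\tag{7}$$

**Step 3: A test functional.** Put $r_0=Ye^h$ and $r_j=Ye^{t_j-h}\ge r_0$. With $\Delta_r(p)=2\mathbf s(p)-\mathbf s(p+r)-\mathbf s(p-r)$, define
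$$\mathbf g_j=\Delta_1(p_j)+\Delta_{r_j}(p_j)-\Delta_{r_0}(p_j),\qquad Z=\sum_{j=1}^{2M}\eta_j\,\mathbf g_j^\top\mathbf x .$$
The vector $\mathbf g_j$ is a signed sum of the increments of $\mathbf s$ over
$$(p_j-r_j,\,p_j-r_0],\quad(p_j-1,\,p_j],\quad(p_j,\,p_j+1],\quad(p_j+r_0,\,p_j+r_j].$$
Hence $\|\mathbf g_j\|\le4L$ and $|Z|\le8ML^3$ always.

Call an outcome *good* if $r_0\ge1$ and the intervals $I_j=[p_j-r_j,p_j+r_j]$ are pairwise disjoint and contained in $[0,n)$. For a good outcome, $\mathbf x=\sum_ic_i\mathbf y_i$ with
$$c_i=\frac wM\,\#\{j\le M:\ p_{j+M}<i\le p_j\}.$$
This sequence is nondecreasing for $i\le a$ and nonincreasing for $i>a$, so it is unimodal. Furthermore, each $\mathbf y_i$ occurs in at most one of the $8M$ increments above. Therefore
$$Z\le\sum_i|\mathbf y_i^\top\mathbf x|\le K\|\mathbf x\|\quad\text{for every good outcome.}$$

There are three ways for an outcome to fail.

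- The event $r_0<1$ has probability at most $e^{-h}$.
- The event $I_j\not\subset[0,n)$ has probability at most $2\,\mathbb E(X_je^{t_j}+r_j)/n\le4e^{-h}$.
- For $j\ne k$, the event $I_j\cap I_k\ne\emptyset$ has probability at most $4e^{-h}$. To see this, condition on the scales, say with $t_j\ge t_k$, and then on everything except $X_j$. An intersection requires $|p_j-p_k|\le2r_j$, and the density of $p_j$ is at most $e^{-t_j}$. The conditional probability is thus at most $4Ye^{-h}$.

The total failure probability is $O(M^2e^{-h})$. Since $M^3L^3e^{-h}=O(1/L)$ and $K\le L$, Eq. (7) yields
$$\mathbb EZ\le\frac{\pi}{\sqrt2}K+O(1).\tag{8}$$

**Step 4: The expectation of the test functional.** Expand
$$Z=\frac wM\sum_{j,k}\eta_j\eta_k\,\mathbf g_j^\top\mathbf s(p_k).$$

For $j\ne k$, condition on everything except $X_j$. Translating the exponential density of $p_j$ by $r$ changes it by at most $2|r|e^{-t_j}$ in $L^1$. Therefore
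$$\|\mathbb E_{X_j}\mathbf g_j\|\le4L(1+r_0+r_j)e^{-t_j}\le4L(1+2Y)e^{-h}.$$
All terms with $j\ne k$ together contribute $O(ML^3e^{-h})=O(1)$ to $\mathbb EZ$.

For $j=k$, average first over $a$. By periodicity, $\mathbb E_a[\Delta_r(p_j)^\top\mathbf s(p_j)]=D(r)$. Eq. (6) then gives, for $t\in J$,
$$\mathbb E[\mathbf g_j^\top\mathbf s(p_j)\mid t_j=t]=D(1)+\sum_{k\ge1}\sigma_k\big[\tanh(t-h-z_k)-\tanh(h-z_k)\big].$$
Every bracket is nonnegative, and those with $2h<z_k\le t-2h$ are at least $2\tanh h$. Both $D(1)$ and $\tanh h$ are at least $1-e^{-h}$. The right side is therefore at least $(1-e^{-h})F(t-2h)$, and
$$\mathbb EZ\ge2(1-e^{-h})\int_J\frac{F(t-2h)}{F(t+h)}\,dt-O(1).$$
Using $y\ge1+\ln y$ and the monotonicity of $F$, we bound the integral below by
$$|J|-\int_{\mathbb R}\big[\ln F(t+h)-\ln F(t-2h)\big]dt=L-4h-3h\ln F(\infty)=L-O(\ln^2L).$$
Thus $\mathbb EZ\ge2L-O(\ln^2L)$. Comparison with Eq. (8) proves the lemma. □

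To finish the proof of Theorem 1, put
$$\mathbf y_k=\frac1{\sqrt d}\sum_{(k-1)\ell<i\le k\ell}\mathbf m_i,\qquad 1\le k\le\lfloor n/\ell\rfloor .$$
The hypothesis gives $\|\mathbf y_k\|^2\ge(\ell-\varepsilon\ell(\ell-1))/d=1$. A unimodal combination of the $\mathbf y_k$ is also a unimodal combination of the $\mathbf m_i$. By Eq. (5) and the triangle inequality, Lemma B applies with $K=K(\boldsymbol\Psi)/\sqrt d$.

Since $\ln\lfloor n/\ell\rfloor\ge\Lambda-\ln2$, the required bound holds for the supremum over $\boldsymbol\xi$. After enlarging $C$, it holds for some admissible $\boldsymbol\xi$. ∎

### B3: Proof of Theorem 2

Orthonormal memories satisfy $\sum_i\cos^2\theta_i\le2$, and so $\sum_i\cos\theta_i\le\sqrt{2n}\le2\sqrt d\,e^{\Lambda/2}$. This proves the theorem for bounded $\Lambda$. We may therefore assume that $\Lambda$ exceeds a large absolute constant.

**Step 1: The construction.** Put $g=\sqrt\Lambda$, $L=\Lambda+g$, and
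$$T(t)=\frac{L}{L-t},\qquad 0\le t\le\Lambda .$$
Then $T(0)=1$, $T(\Lambda)=g+1$, $T'=T^2/L$, and $0<(\ln T)'\le1/g$. For $p\ge0$ define
$$D_0(p)=\begin{cases}p-\varepsilon p(p-1),&p\le\ell,\\ d,&p\ge\ell,\end{cases}\qquad D_1(p)=d\int_0^\Lambda T'(t)\Big(1-\exp\Big(-\frac{pe^{-t}}{2\ell}\Big)\Big)dt,$$
and let $D=D_0+D_1$. On the nonnegative integers, $D_0(p)\le\min(p,d)$, and $D$ is nondecreasing with $D\le d(g+1)$. Also $D(1)\ge D_0(1)=1$.

Define a matrix indexed by $\mathbb Z$ by
$$A_{ij}=\tfrac12\big[D(|i-j+1|)+D(|i-j-1|)\big]-D(|i-j|),$$
and write $\mathbf A=\mathbf A_0+\mathbf A_1$ according to $D=D_0+D_1$. Then $A_{ii}=D(1)$. For $i\ne j$, write $A_{ij}=-k(|i-j|)$ with $k=k_0+k_1$.

We have $k_0(r)=\varepsilon$ for $1\le r<\ell$, $k_0(\ell)=\frac12-\varepsilon(\ell-1)\in(0,\varepsilon]$, and $k_0(r)=0$ for $r>\ell$. The function $D_1$ is a positive mixture of functions $1-q^p$ with $0<1-q\le1/(2\ell)\le\varepsilon$. Each contributes $\frac12q^{r-1}(1-q)^2$ to $k_1(r)$ and $1-q$ to $D_1(1)$. Consequently
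$$0<k(r)\le\varepsilon D(1)\qquad(r\ge1).$$

By telescoping, the rows of $\mathbf A_0$ and $\mathbf A_1$ sum to zero. Hence, for finitely supported $\mathbf c$,
$$\mathcal E(\mathbf c):=\mathbf c^\top\mathbf A\mathbf c=\sum_{i<j}k(j-i)(c_i-c_j)^2\ \ge\ \mathbf c^\top\mathbf A_1\mathbf c,\tag{9}$$
and $\mathcal E(\mathbf c)>0$ unless $\mathbf c=\mathbf 0$. We can therefore choose linearly independent vectors in $\mathbb R^n$ with
$$\boxed{\;\mathbf m_i^\top\mathbf m_j=A_{ij}/D(1),\qquad1\le i,j\le n.\;}$$
They are unit vectors, and their correlations lie in $[-\varepsilon,0]$.

Extend vectors $\mathbf c\in\mathbb R^n$ by zero to $\mathbb Z$. Since $D(1)\ge1$, every nonzero $\mathbf x=\boldsymbol\Psi\mathbf c$ satisfies
$$\frac{\sum_i|\mathbf m_i^\top\mathbf x|}{\|\mathbf x\|}\le\frac{\|\mathbf A\mathbf c\|_1}{\sqrt{\mathcal E(\mathbf c)}}.\tag{10}$$

**Step 2: Level sets.** A nonzero unimodal vector has the form $\mathbf c=\sum_j\nu_j\mathbf 1_{I_j}$, where $\nu_j>0$ and the $I_j$ are nested integer intervals of sizes $p_j\le n$.

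Suppose $I\subset I'$ have sizes $p\le p'$, and $I'$ extends $I$ by $\alpha$ points on one side and $\beta$ points on the other. Telescoping gives
$$\mathbf 1_I^\top\mathbf A\mathbf 1_{I'}=\tfrac12\big[D(\alpha+p)-D(\alpha)+D(\beta+p)-D(\beta)\big].\tag{11}$$
The same identity holds for $\mathbf A_1$ and $D_1$.

The vector $\mathbf A\mathbf 1_I$ is nonnegative on $I$, where its sum is $D(p)$. It is nonpositive elsewhere, and its total sum is zero. So $\|\mathbf A\mathbf 1_I\|_1=2D(p)$, and
$$\|\mathbf A\mathbf c\|_1\le2\sum_j\nu_jD(p_j).\tag{12}$$

Suppose now that $\mathbf c$ is nonnegative and monotone on $\{1,\dots,n\}$. Its level sets share an endpoint, so we may take $\alpha=0$ in Eq. (11). This gives
$$\mathbf 1_I^\top\mathbf A\mathbf 1_{I'}\ge\frac{D(p)}2\ge\frac{D(p)D(p')}{2d(g+1)}.$$
Summing over pairs of level sets and using Eq. (12), we obtain for such $\mathbf c$
$$\|\mathbf A\mathbf c\|_1\le B_0\sqrt{\mathcal E(\mathbf c)},\qquad B_0=\sqrt{8d(g+1)}.\tag{13}$$

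**Step 3: A lower bound for the energy of a unimodal vector.** We use two standard Fourier integrals, written in logarithmic frequency. For $y\ge0$,
$$e^{-y}=\frac1\pi\int_{\mathbb R}\operatorname{sech}z\,\cos(ye^{-z})\,dz,\qquad \psi(y):=ye^{-y}=\frac1\pi\int_{\mathbb R}\operatorname{sech}^2z\,\sin(ye^{-z})\,dz.\tag{14}$$

The function $\alpha\mapsto D_1(\alpha+p)-D_1(\alpha)$ is convex, and $\alpha+\beta=p'-p$. The expression (11) for $\mathbf A_1$ is thus smallest when $\alpha=\beta$. This is an elementary instance of the rearrangement principle of Riesz [13]. With $r=p/(2\ell)$ and $r'=p'/(2\ell)$, it gives
$$\begin{aligned}\mathbf 1_I^\top\mathbf A_1\mathbf 1_{I'}&\ge d\int_0^\Lambda T'(t)\Big[e^{-|r-r'|e^{-t}/2}-e^{-(r+r')e^{-t}/2}\Big]dt\\&=\frac{2d}\pi\int_{\mathbb R}w(z)\sin(re^{-z})\sin(r'e^{-z})\,dz,\end{aligned}$$
where
$$w(z)=\int_0^\Lambda T'(t)\operatorname{sech}(z-t-\ln2)\,dt .$$
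Put $R(z)=\sum_j\nu_j\sin\big(p_je^{-z}/(2\ell)\big)$. Summing over pairs of level sets and using Eq. (9), we find
$$\mathcal E(\mathbf c)\ge\frac{2d}\pi\int_{\mathbb R}wR^2\,dz.\tag{15}$$

**Step 4: An upper bound in terms of the same function $R$.** Let $1\le p\le n$ be an integer and $r=p/(2\ell)$. Integration by parts gives
$$\frac{D_1(p)}d=T(\Lambda)\big(1-e^{-re^{-\Lambda}}\big)-(1-e^{-r})+\int_0^\Lambda T(t)\,\psi(re^{-t})\,dt .$$
Since $re^{-\Lambda}\le1/2$, the first term is at most $2T(\Lambda)\psi(re^{-\Lambda})$. Since $d\ge\ell/2$, we also have
$$D_0(p)/d\le\min(1,4r)\le(1-e^{-r})+4re^{-r}.$$
Adding these estimates and applying Eq. (14), we obtain
$$D(p)\le\frac d\pi\int_{\mathbb R}\varphi(z)\sin(re^{-z})\,dz,$$
where
$$\varphi(z)=\int_0^\Lambda T(t)\operatorname{sech}^2(z-t)\,dt+4\operatorname{sech}^2z+2T(\Lambda)\operatorname{sech}^2(z-\Lambda).$$
By Eq. (12), the Cauchy–Schwarz inequality and Eq. (15),
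$$\|\mathbf A\mathbf c\|_1\le\frac{2d}\pi\int_{\mathbb R}\varphi R\,dz\le\Big(\frac{2d}\pi\int_{\mathbb R}\frac{\varphi^2}{w}\,dz\Big)^{1/2}\sqrt{\mathcal E(\mathbf c)}.\tag{16}$$

**Step 5: Evaluation of the constant.** Let $\bar z$ be the point of $[0,\Lambda]$ nearest to $z$, and let $\delta=|z-\bar z|$. For $t\in[0,\Lambda]$,
$$|z-t|=\delta+|\bar z-t|,\qquad e^{-|t-\bar z|/g}\le T(t)/T(\bar z)\le e^{|t-\bar z|/g}.$$
Together with $\operatorname{sech}^2u\le4e^{-2|u|}$, these relations give $\varphi(z)\le C\,T(\bar z)e^{-2\delta}$. Restricting the integral defining $w$ to a unit interval adjacent to $\bar z$ gives $w(z)\ge T(\bar z)^2e^{-\delta}/(CL)$. Hence $\varphi^2/w\le CLe^{-3\delta}$ everywhere. The complement of $[g,\Lambda-g]$ therefore contributes $O(Lg)$ to $\int\varphi^2/w$.

For $z\in[g,\Lambda-g]$, the same relations give
$$\varphi(z)\le T(z)\Big(\int_{\mathbb R}e^{|u|/g}\operatorname{sech}^2u\,du+O(e^{-g})\Big)=T(z)\big(2+O(1/g)\big),$$
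$$w(z)\ge\frac{T(z)^2}L\int_{-g}^ge^{-2|u|/g}\operatorname{sech}(u-\ln2)\,du=\frac{T(z)^2}L\big(\pi-O(1/g)\big).$$
It follows that $\int\varphi^2/w\le\frac4\pi\Lambda^2(1+O(1/g))$. By Eq. (16), every unimodal $\mathbf c$ satisfies
$$\|\mathbf A\mathbf c\|_1\le B_1\sqrt{\mathcal E(\mathbf c)},\qquad B_1=\sqrt d\,\big(\kappa\Lambda+C\sqrt\Lambda\big).\tag{17}$$

**Step 6: From unimodal vectors to the memory plane.** Fix admissible sampling times. Up to a scalar factor, every nonzero vector of $S$ equals $\boldsymbol\Psi\mathbf c$ with $c_i=\cos(\xi_i-\phi)$ for some $\phi\in[0,\pi)$.

The positive part $\mathbf c_+$ is unimodal. The negative part $\mathbf c_-$ is supported where $|\xi_i-\phi|>\pi/2$. This can happen on only one side of $\phi$, because $\xi_n-\xi_1<\pi$. So $\mathbf c_-$ is monotone. Eq. (9) shows that $\mathcal E(\mathbf c_\pm)\le\mathcal E(\mathbf c)$. By Eqs. (10), (13) and (17), every unit vector $\mathbf x\in S$ therefore satisfies
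$$\sum_i|\mathbf m_i^\top\mathbf x|\le B_1+B_0 .$$

For $\phi=0$, both $\mathbf c_+$ and $\mathbf c_-$ are monotone. The unit vector $\mathbf x_1$ in the direction of $\boldsymbol\Psi\cos\boldsymbol\xi\ne\mathbf 0$ thus satisfies the same inequality with $2B_0$ on the right. Completing it to an orthonormal basis $\mathbf x_1,\mathbf x_2$ of $S$, we conclude that
$$\sum_i\cos\theta_i\le\sum_i\big(|\mathbf m_i^\top\mathbf x_1|+|\mathbf m_i^\top\mathbf x_2|\big)\le B_1+3B_0\le\sqrt d\,\big(\kappa\Lambda+C\sqrt\Lambda\big).\qquad∎$$

### B4: Proof of Theorem 3

Eq. (3) follows from Theorems 1 and 2, since $\ln^2(2+\Lambda)=O(\sqrt\Lambda)$ for $\Lambda\ge1$.

Both $\ell$ and $d$ are within absolute factors of $1/\varepsilon$. So Eq. (3) implies the estimate (4) when $n/\ell\ge C_0$, for a sufficiently large absolute constant $C_0$.

If $n/\ell<C_0$, then $\varepsilon n$ is bounded, and we must show that $Q$ has order $1/\sqrt n$. Orthonormal memories give $Q\le\sqrt{2/n}$. For the reverse inequality, take any memories of coherence at most $\varepsilon$, and let $\mathbf x$ be the sum of the first $r=\min(\ell,n)$ of them. Then
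$$\|\mathbf x\|^2\ge r-\varepsilon r(r-1)\ge r/2 .$$
Eq. (5) gives $\|\mathbf x\|^2\le K(\boldsymbol\Psi)\|\mathbf x\|$. Hence $K(\boldsymbol\Psi)\ge\sqrt{r/2}\ge\sqrt{n/(2C_0)}$, as required.

For case (i), Gershgorin's theorem gives $\boldsymbol\Psi^\top\boldsymbol\Psi\succeq(1-(n-1)\varepsilon)\mathbf I$. Lemma A and the bound $Q\le\sqrt{2/n}$ then give the claim. Case (ii) follows from Eq. (3) with $d\sim1/(4\varepsilon)$ and $\Lambda\sim\ln(\varepsilon n)$. Case (iii) is Eq. (3) with $\ell=d=1$. ∎

## References

[1] S. Scarpetta, A. de Candia, and F. Giacco, "Storage of phase-coded patterns via STDP in fully-connected and sparse network: a study of the network capacity," arXiv:1009.1286, 2010.

[2] L. Susman, N. Brenner, and O. Barak, "Stable memory with unstable synapses," *Nature Communications*, vol. 10, 2019.

[3] H.-G. Yoon and P. Kim, "STDP-based associative memory formation and retrieval," arXiv:2107.02429, 2021.

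[4] K. Ball, "The complex plank problem," *Bulletin of the London Mathematical Society*, vol. 33, pp. 433–442, 2001.

[5] Z. Jiang, J. Lim, and S. Parvatikar, "Unbalancing unit vectors," arXiv:2609.31389, 2026.

[6] D. Pinasco, "Large signed sums of unit vectors: the first linearly dependent case," arXiv:2609.21101, 2026.

[7] D. Menchoff, "Sur les séries de fonctions orthogonales," *Fundamenta Mathematicae*, vol. 4, pp. 82–105, 1923.

[8] H. Rademacher, "Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen," *Mathematische Annalen*, vol. 87, pp. 112–138, 1922.

[9] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Mathematica*, vol. 34, 1970.

[10] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[11] J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Transactions of the American Mathematical Society*, vol. 50, pp. 226–251, 1941.

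[12] H.-G. Yoon and P. Kim, "A STDP-based encoding algorithm for associative and composite data," arXiv:2104.12249, 2021.

[13] F. Riesz, "Sur une inégalité intégrale," *Journal of the London Mathematical Society*, vol. 5, pp. 162–168, 1930.
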